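# The Expressive Power of Covariance Decompositions into Sparse Markov and Independence Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which covariance matrices can be approximated by the sum of a sparse Markov model and a sparse independence model. We show that these sums can absorb hidden variables. On a $D$-dimensional lattice, every Gaussian graphical model with $h\ge2$ variables per site, one of them observed, is a limit of such sums on the observed variables alone, and the optimal Markov degree is $\Theta(h^D)$. For a hereditary family of bounded-degree graphs, absorption with bounded degrees is possible if and only if the family is hyperfinite. We then determine the approximation rates for a stationary process with inverse-square correlations. With bandwidth $k$, either domain alone has spectral error $\Theta(1/k)$, two stationary components have error $\Theta(\log k/k^2)$, and two unrestricted components have error $\exp(-\Theta(\sqrt k))$. Thus, the best decompositions of this stationary model are not stationary. The middle rate comes from a new sharp theorem on approximating $|x|$ by a polynomial and the reciprocal of a polynomial.

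**Keywords:** Covariance decomposition, Gaussian graphical models, hidden variables, hyperfinite graphs, rational approximation.

## 1. Introduction

A large covariance matrix can be estimated and stored only if it has a short description. Two descriptions are in common use. An *independence* model has a sparse covariance matrix, and a *Markov* model has a sparse precision matrix (Lauritzen, 1996). Janzamin & Anandkumar (2012; 2014) proposed adding them,
$$\Sigma=J_M^{-1}+\Sigma_R, \tag{1}$$
and gave conditions under which both components can be learned from samples. Their motivation was that (1) is a richer class than either of its parts. How much richer is it?

Consider temperatures recorded on a grid of weather stations. Temperature, pressure and humidity may jointly form a Markov field. If only temperature is observed, however, its covariance and precision matrices are both dense. The sparse plus low-rank model of Chandrasekaran et al. (2012) does not apply, since there are more hidden variables than observed ones. A sparse residual also looks inadequate, since it changes only a few correlations per station, while the hidden fields change all of them.

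A second difficulty arises at a single station, where correlations over time may decay like a power of the lag. Banding the covariance or the precision matrix then converges slowly. One might expect the sum (1), which has only twice as many parameters, to gain only a constant factor.

We show that (1) handles both situations, and we determine the degrees it needs.

### Summary of Contributions

We have three main results. First, we characterize the graph families on which (1) absorbs hidden variables with bounded degrees, and we find the optimal Markov degree on lattices. Second, for a process with inverse-square correlations, we show that the bandwidth needed for error $\epsilon$ falls from $\Theta(1/\epsilon)$ in either domain to $\Theta(\log^2(1/\epsilon))$ in both. Third, we show that most of this gain is lost if the components must be stationary, and we find the exact order of the error in that case.

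Our construction conditions on the boundaries of small blocks, as in nested dissection (George, 1973) and partially independent approximations of Gaussian processes (Snelson & Ghahramani, 2007). It then encodes the boundary variables in the observed coordinates. This step is a relative of the fact that tall transfer functions generically have no zeros, and hence admit autoregressive descriptions (Anderson & Deistler, 2008). Our converse uses the correspondence between ranks and separators (Sullivant et al., 2010). The resulting dichotomy resembles the characterization of amenable groups by the Ore condition (Bartholdi, 2019, with an appendix by Kielak).

The closest earlier approximation methods keep their hidden variables. Choi et al. (2010) combine Markov and sparse covariance structure on a hierarchy of hidden scales. Bolin et al. (2024) approximate fractional fields by sums of several hidden Markov fields. Our result attains root-exponential accuracy with one Markov component and one sparse residual on the observed variables, and proves that this order is optimal.

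The stationary problem belongs to classical approximation theory. For $|x|$, the error at degree $k$ has order $1/k$ for polynomials (Bernstein, 1914) and for their reciprocals (Lungu, 1974; Levin & Saff, 1988). It is $\exp(-\Theta(\sqrt k))$ for rational functions (Newman, 1964). To our knowledge, a polynomial plus a reciprocal polynomial has not been considered. Our lower bound for this class rests on two monotonicity formulas in the spirit of Alt et al. (1984).

## 2. Background and Problem Statement

**Notation:** The spectral norm is $\|\cdot\|$. The *degree* of a symmetric matrix is the largest number of nonzero off-diagonal entries in a row. Let $G=(V,E)$ be a graph on $p$ sites. For $A\subseteq V$, the boundary $\partial A$ consists of the sites outside $A$ with a neighbor in $A$. The *rim* $\partial^-A$ consists of the sites in $A$ with a neighbor outside. We write $\log^+t=\max(\log t,0)$. The letters $c,C$ denote positive absolute constants, which may change between lines.

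### 2.1. Gaussian Graphical Models with Hidden Variables

Attach a vector $Y_i\in\mathbb R^h$ to each site. Assume that $Y$ is centered, nondegenerate and Gaussian, and that block $(i,j)$ of its precision matrix vanishes unless $i=j$ or $(i,j)\in E$. Only the first coordinate $X_i$ of each $Y_i$ is observed.

Let $\mathcal H(G,h)$ be the set of all covariance matrices of such vectors $X$. The case $h=1$ is the usual graphical model. A change of coordinates at each site shows that $\mathcal H(G,h)$ contains every sum of $h$ Markov models on $G$.

The class to be studied is
$$\mathcal D(d,s):=\{J_M^{-1}+\Sigma_R:\ J_M\succ0,\ \Sigma_R\succeq0,\ \deg J_M\le d,\ \deg\Sigma_R\le s\}.$$
Its members describe sums of two independent Gaussian vectors. Janzamin and Anandkumar impose further conditions to make the components identifiable. We omit these, since our question concerns the sum. Their convention that $\Sigma_R$ has zero diagonal is treated in Remark 2.

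### 2.2. Problem Statement

**Definition 1** (Absorption). *The degrees $(d,s)$ absorb $\mathcal H(G,h)$ if $\mathcal H(G,h)$ is contained in the closure of $\mathcal D(d,s)$.*

Thus, absorption requires arbitrarily small error with no increase in the degrees.

**Absorption Problem:** For which graphs can $\mathcal H(G,h)$ be absorbed with degrees independent of $p$, and how large must the degrees be?

**Approximation Problem:** For a stationary covariance with slowly decaying correlations, how fast does the error of (1) decrease with the bandwidth? Can the components be taken to be stationary?

We treat these problems in Sections 3 and 4. Proofs not given there are in the appendices.

## 3. Analysis under Hidden Variables

### 3.1. Assumptions on the Graphs

We consider the following conditions on a family $\mathcal G$ of finite graphs.

(G.0) The graphs have maximum degree at most $\Delta$, and $\mathcal G$ is closed under taking induced subgraphs.

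(G.1) **Hyperfiniteness** (Elek, 2007): For every $\eta>0$ there is a $b$ such that each $G\in\mathcal G$ can be partitioned into blocks $B_a$ with $|B_a|\le b$ and $\sum_a|\partial^-B_a|\le\eta|V|$.

Subgraphs of a fixed-dimensional lattice satisfy (G.1). So do planar graphs of bounded degree, by the separator theorem of Lipton & Tarjan (1979). Expanders do not.

### 3.2. Formulation of the Decomposition

Let $\Sigma\in\mathcal H(G,h)$, and partition $V$ into blocks $B_a$. Let $Z_a$ collect all $h|\partial^-B_a|$ variables on the rim of $B_a$, and put $Z=(Z_a)$. Each rim separates the interior of its block from all other sites. Hence $X_{B_a}=W_aZ_a+\xi_a$, where the $\xi_a$ are independent of each other and of $Z$. Consequently,
$$\Sigma=WK^{-1}W^T+\Sigma_R, \tag{2}$$
where $W=\operatorname{diag}(W_a)$, the matrix $\Sigma_R\succeq0$ is block diagonal, and $K$ is the precision matrix of $Z$. Integrating out the interior of $B_a$ changes only block $(a,a)$ of the precision matrix. So $K$ couples only equal or adjacent blocks.

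The first term of (2) may be singular. We perturb it so that $Z$ can be recovered from it by a sparse linear map.

**Lemma 1** (Encoding).

*a) If $h|\partial^-B_a|\le|B_a|$ for every $a$, then $WK^{-1}W^T$ is a limit of matrices $J^{-1}$, where $J\succ0$ couples only equal or adjacent blocks.*

*b) If $h\sum_a|\partial^-B_a|\le p$, all blocks have size at most $b$, and $G$ has maximum degree at most $\Delta$, then it is such a limit with $\deg J\le hb^3(1+b\Delta)$.*

*Proof.* a) Pad $Z_a$ to length $|B_a|$ with independent standard normal variables, and pad $W_a$ with zero columns. This preserves (2) and the block pattern of $K$. For small $\delta>0$, the block diagonal matrix $W_\delta=W+\delta I$ is invertible. Put
$$J=W_\delta^{-T}KW_\delta^{-1}. \tag{3}$$
Then $J$ has the block pattern of $K$, and $J^{-1}\to WK^{-1}W^T$ as $\delta\to0$.

b) Pad the whole vector $Z$ to length $p$ in the same way. Take a singular value decomposition of each $W_a$, and rotate $Z_a$ accordingly. Now $W=O\Lambda$, where $O$ is block diagonal and orthogonal, and $\Lambda$ has at most one nonzero entry in each row and column.

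Match the zero rows of $\Lambda$ with its zero columns, and put $\delta$ in the matched positions. This gives a scaled permutation matrix $\Lambda_\delta$. Use (3) with $W_\delta=O\Lambda_\delta$. Each row of $K$ has at most $hb(1+b\Delta)$ nonzero entries, and conjugation by $O$ multiplies this bound by at most $b^2$. ∎

Conversely, absorption forces the graph to contain a small set with a small boundary.

**Lemma 2** (Obstruction). *If $(d,s)$ absorb $\mathcal H(G,h)$, then there is a nonempty $A\subseteq V$ with*
$$|A|\le(d+1)(s+2),\qquad (h-1)|\partial A|<\min(|A|,\,d+1). \tag{4}$$

Here the supports of $J_M$ and $\Sigma_R$ are arbitrary, and need not be related to $G$.

### 3.3. Guarantees and Main Results

**Theorem 1** (Characterization of Absorption). *Under (G.0), the following are equivalent.*

*a) The family $\mathcal G$ satisfies (G.1).*

*b) For every $h$, there are degrees $(d,s)$ that absorb $\mathcal H(G,h)$ for all $G\in\mathcal G$.*

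**Theorem 2** (Optimal Degree on Lattices). *Let $G$ be the nearest-neighbor torus $\mathbb Z_\ell^D$, and let $h\ge2$.*

*a) The degrees $d=(2D+1)(4Dh)^D$ and $s=(4Dh)^D$ absorb $\mathcal H(G,h)$. For $D=1$, both components can be taken to couple only sites at distance less than $8h$.*

*b) If $(d,s)$ absorb $\mathcal H(G,h)$ and $\ell\ge(d+1)(s+2)+2$, then $d\ge(2h-2)^D$.*

Thus, for fixed $D$, the optimal Markov degree is $\Theta(h^D)$. No residual of bounded degree can lower this order.

**Remark 1 (Expanders):** Suppose that $|\partial A|\ge\gamma|A|$ whenever $|A|\le p/2$, and that $h\ge1+1/\gamma$. By Lemma 2, absorption requires $(d+1)(s+2)>p/2$.

**Remark 2 (Residuals with zero diagonal):** Up to constants, both theorems hold if $\Sigma_R\succeq0$ is replaced by $\operatorname{diag}\Sigma_R=0$. The proof of Lemma 2 does not use positivity of $\Sigma_R$.

For the construction, append an independent standard normal variable to $Z_a$, and append the column $\sigma_a=(\sqrt{(\Sigma_R)_{ii}})_{i\in B_a}$ to $W_a$. Subtracting $\sigma_a\sigma_a^T$ from the residual then preserves (2). This uses one spare coordinate per block. On the torus, slightly larger boxes provide it. In general, take $\eta=1/(2h)$ and merge singleton blocks.

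**Remark 3 (Testing for hidden variables):** A nondegenerate Gaussian law is continuous in total variation as a function of its covariance. Under absorption, any level-$\alpha$ test of $\Sigma\in\mathcal D(d,s)$ therefore has power at most $\alpha$ against every member of $\mathcal H(G,h)$, at every sample size.

## 4. Analysis under Stationarity

### 4.1. Approximation Classes

Let $\mathcal L$ be one quarter of the Laplacian of the cycle $\mathbb Z_p$. Its eigenvalues are $\sin^2(\theta/2)$ for $\theta\in2\pi\mathbb Z/p$. We consider
$$\Sigma^*=2I-\mathcal L^{1/2}.$$
Its spectrum lies in $[1,2]$, and its spectral density $2-|\sin(\theta/2)|$ has the singularity of the classical test function $|x|$. The Fourier series of this density gives
$$\lim_{p\to\infty}\Sigma^*_{i,i+t}=\frac{2}{\pi(4t^2-1)},\qquad t\ne0. \tag{5}$$

A matrix has *bandwidth* $k$ if it couples only sites at cyclic distance at most $k$. Let $J_M\succ0$ and $\Sigma_R\succeq0$ range over matrices of bandwidth $k$. The *error* of a class of approximants is the supremum over $p\ge3$ of its distance from $\Sigma^*$ in spectral norm.

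### 4.2. The Scalar Problem

The symmetric circulant matrices of bandwidth $k$ are the polynomials of degree at most $k$ in $\mathcal L$. Stationary decompositions therefore lead to
$$E_k:=\inf_{P,Q}\ \max_{0\le\lambda\le1}\Big|\,2-\sqrt\lambda-Q(\lambda)-\frac1{P(\lambda)}\Big|,$$
where $P$ and $Q$ have degree at most $k$, with $P>0$ and $Q\ge0$ on $[0,1]$.

### 4.3. Guarantees and Main Results

**Theorem 3** (Polynomial plus Reciprocal). *As $k\to\infty$, we have $E_k=\Theta(\log k/k^2)$.*

In the variable $x=\sqrt\lambda$, the polynomial $Q$ confines the error to a window of width about $\log k/k$. Outside this window $P$ only has to be large, so its whole degree can be spent inside. The lower bound shows that no other arrangement does better.

**Theorem 4** (Approximation Rates). *As $k\to\infty$, the errors for $\Sigma^*$ are as follows.*

| | Approximants of bandwidth $k$ | Error |
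|---|---|---|
| a) | $\Sigma_R$ alone | $\Theta(1/k)$ |
| b) | $J_M^{-1}$ alone | $\Theta(1/k)$ |
| c) | $J_M^{-1}+\Sigma_R$, both circulant | $\Theta(\log k/k^2)$ |
| d) | $J_M^{-1}+\Sigma_R$ | $\exp(-\Theta(\sqrt k))$ |

Parts a) and b) follow from classical results and are included for comparison.

**Remark 4 (Loss of stationarity):** In a single domain, one can average the covariance or the precision matrix over rotations. Nonstationary approximants then gain at most a constant factor. Parts c) and d) show that this fails for the sum. Our construction for d) cuts the cycle into arcs, and the dependence on the cuts nearly cancels between the two components.

## 5. Conclusion

In this paper, we measured how much is gained by adding a sparse independence model to a sparse Markov model. The sum absorbs hidden variables exactly on hyperfinite graph families. For inverse-square correlations, it turns a polynomial approximation rate into a root-exponential one, provided that its components are allowed to be nonstationary.

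These are results on approximation. The precision matrices in (3) can become ill-conditioned as $\delta\to0$, and we do not claim that the estimator of Janzamin and Anandkumar finds them. We have also not determined the constant in the exponent of Theorem 4 d), or the least residual degree in Theorem 2.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 2

Let $\Sigma=J_M^{-1}+\Sigma_R\in\mathcal D(d,s)$, and let $T$ be the support of $v=J_Me_1$. Then $\Sigma v=e_1+\Sigma_Rv$ is supported on a set $T'\supseteq T$, and
$$1\le|T|\le d+1,\qquad |T'|\le(d+1)(s+1),\qquad \operatorname{rank}\Sigma_{V\setminus T',\,T}<|T|. \tag{6}$$
There are finitely many pairs $(T,T')$, and each rank condition is closed. So every matrix in the closure of $\mathcal D(d,s)$ satisfies (6) for some pair.

On $\mathcal H(G,h)$, the Gram determinant of the columns of $\Sigma_{V\setminus T',T}$ is a rational function of the joint precision matrix, which ranges over an open subset of a vector space. Under absorption, the product of these functions over all pairs vanishes identically. Hence a single pair $(T,T')$ satisfies (6) throughout $\mathcal H(G,h)$.

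Consider the graph on all $hp$ variables that joins variables at equal or adjacent sites. Suppose it had $|T|$ vertex-disjoint paths from $X_T$ to $X_{V\setminus T'}$. Place independent Markov chains with nonzero correlations on these paths, and make all other variables independent. Then $\Sigma_{V\setminus T',T}$ contains a nonsingular diagonal submatrix of size $|T|$, contradicting (6). By Menger's theorem, some set $S$ of fewer than $|T|$ variables therefore meets every path from $X_T$ to $X_{V\setminus T'}$.

Let $F$ be the set of sites all of whose variables lie in $S$, and let $T_0=\{i\in T:X_i\notin S\}$. Counting hidden and observed variables separately gives
$$(h-1)|F|+|T\setminus T_0|\le|S|<|T|.$$
Thus $(h-1)|F|<|T_0|\le d+1$, and in particular $T_0$ is nonempty.

Let $A\supseteq T_0$ be the union of the components of $G-F$ that meet $T_0$. Then $\partial A\subseteq F$, which gives the second inequality in (4). Every variable outside $S$ at a site of $A$ can be reached from $X_{T_0}$ while avoiding $S$. Hence $X_j\in S$ for all $j\in A\setminus T'$, and $|A|\le|T'|+d\le(d+1)(s+2)$. ∎

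### A.2. Proof of Theorem 1

If a) holds, apply (2) and Lemma 1 b) with $\eta=1/h$.

Suppose b) holds, and fix $h\ge2$. Take $A$ from Lemma 2. Make $A$ a block, and make each site of $\partial A$ a singleton block, called a cut site. Delete $A\cup\partial A$ and repeat in the remaining induced subgraph.

All blocks have size at most $(d+1)(s+2)$, and there are at most $p/(h-1)$ cut sites. Every edge between blocks meets a cut site. The rims therefore have total size at most $(\Delta+1)p/(h-1)$. Since $h$ is arbitrary, (G.1) follows. ∎

### A.3. Proof of Theorem 2

a) If $\ell<2Dh$, use a single block. Otherwise, cut $\mathbb Z_\ell$ into arcs with lengths in $[2Dh,4Dh)$, and use products of arcs as blocks. The rim occupies a fraction at most $2D/(2Dh)=1/h$ of each block, and each block has at most $2D$ neighbors. Now apply (2) and Lemma 1 a).

b) Take $A$ from Lemma 2. The Loomis–Whitney inequality states that $|A|^{D-1}$ is at most the product of the sizes of the $D$ projections of $A$ along the axes. So at least $|A|^{1-1/D}$ lines in some axis direction meet $A$. Since $|A|\le\ell-2$, each of these lines contains two sites of $\partial A$. Hence $|\partial A|\ge2|A|^{1-1/D}$.

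By (4), this gives $|A|^{1/D}>2h-2$, and then $d\ge(h-1)|\partial A|\ge(2h-2)^D$. ∎

## Appendix B. Proof of Theorem 3

Throughout, $L=\log k$ and $k$ is large. We use Jackson's theorem: a function with Lipschitz constant $\Lambda$ on $[-1,1]$ is within $C\Lambda/m$ of a polynomial of degree $m$, which can be taken even if the function is even.

### B.1. Upper Bound

Put $N=k^2/(16L)$, $\beta=(\pi N)^{-1/2}$ and $z=N\lambda$. Split the integral
$$\sqrt\lambda=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\lambda})\,t^{-3/2}dt$$
at $t=N$. This gives $2-\sqrt\lambda=Q_0(\lambda)+g(z)$, where
$$Q_0(\lambda)=2-\beta-\beta e^{-N\lambda}-\frac1{2\sqrt\pi}\int_0^N(1-e^{-t\lambda})\,t^{-3/2}dt,$$
$$g(z)=\beta e^{-z}(1+\psi(z)),\qquad \psi(z)=\frac12\int_0^\infty e^{-tz}(1+t)^{-3/2}dt\in(0,1].$$

Let $\sigma=8L/k$. On the strip $|\operatorname{Im}\theta|\le\sigma$, we have $\operatorname{Re}\sin^2(\theta/2)\ge-\sigma^2$. So the entire function $Q_0(\sin^2(\theta/2))$ is bounded there by $Ce^{N\sigma^2}=Ck^4$. Truncating its Fourier series gives a polynomial $Q$ of degree $k$ with
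$$|Q-Q_0|\le C\sigma^{-1}k^4e^{-k\sigma}\le Ck^{-3}\quad\text{on }[0,1].$$
Since $Q_0\ge1-2\beta$, we have $Q\ge0$.

Next write $g=4\beta/(e^z(1+\chi^2))$, where $\chi=\sqrt{4/(1+\psi)-1}\in[1,\sqrt3]$. Since $|\psi'(z)|\le Cz^{-1/2}$, the function $x\mapsto\chi(2Lx^2)$ has Lipschitz constant $C\sqrt L$. Jackson's theorem gives a polynomial $A(z)$ of degree at most $k/4$ with $|A-\chi|\le C\sqrt L/k$ on $[0,2L]$.

Let $T$ be the Taylor polynomial of $e^z$ of degree $\lfloor k/2\rfloor$, and put
$$P=T\,(1+A^2)/(4\beta).$$
On $[0,2L]$ we have $T=e^z(1+O(1/k))$, so $|1/P-g|\le C\beta\sqrt L/k\le CL/k^2$. For $z\ge2L$, both $g$ and $1/P$ lie in $(0,C\beta k^{-2}]$, because $T$ is increasing. Hence $E_k\le CL/k^2$.

### B.2. Lower Bound

Fix a constant $M\ge13$, to be chosen at the end. The constants $C$ below do not depend on $M$. Suppose that
$$E_k<\epsilon:=\frac{L}{M^2k^2},$$
where $k$ is sufficiently large in terms of $M$. Substituting $\lambda=\sin^2x$ gives even real trigonometric polynomials $P>0$ and $q=2-Q$, of degree at most $2k$, with
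$$\big|\,q-1/P-|\sin x|\,\big|\le\epsilon,\qquad |q|\le2\qquad\text{on }\mathbb R. \tag{7}$$
The second bound holds because $0\le Q\le2+\epsilon$. We show that $P$ has too few zeros near the origin for (7) to hold.

Write $\mathcal P$ for the Poisson extension to the upper half-plane, with $z=x+iy$. We use the standard inequality $\log|F|\le\mathcal P[\log|F|]$ for bounded analytic $F$.

**Step 1: Two potentials with disjoint supports.** Let $S=q^2-\sin^2x$, and define
$$u_0=\log^+\frac{|S(x)|}{6\epsilon|x+i\epsilon|},\qquad v_0=\log^+(\epsilon P),$$
$$u=\mathcal Pu_0+4ky,\qquad v=\mathcal Pv_0+2ky.$$
If $\epsilon P(x)\ge1$, then (7) gives $|S(x)|\le2\epsilon(2|x|+2\epsilon)<6\epsilon|x+i\epsilon|$. Hence $u_0$ and $v_0$ have disjoint supports. Both are even, Lipschitz and piecewise analytic. The first has compact support, and the second is periodic.

Applying the standard inequality to $e^{4ikz}S(z)/(z+i\epsilon)$ and to $e^{2ikz}P(z)$ gives
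$$u(z)\ge\log\frac{|S(z)|}{6\epsilon|z+i\epsilon|},\qquad v(z)\ge\log|\epsilon P(z)|. \tag{8}$$
Abbreviate $u(iy),v(iy)$ to $u(y),v(y)$. Since $q(iy)$ is real, $S(iy)\ge\sinh^2y\ge y^2$. Also $u_0\le\log\epsilon^{-2}\le4L$. Therefore
$$\log\frac{y}{12\epsilon}\le u(y)\le4L+4ky\qquad(y\ge\epsilon). \tag{9}$$

Let $U=\tilde u+iu$ and $V=\tilde v+iv$ be analytic, with $\tilde u,\tilde v$ odd in $x$. They are continuous up to $\mathbb R$, and their derivatives have at most logarithmic singularities, located at the corners of $u_0,v_0$. At all other real points,
$$\tilde v_x=\partial_yv\ge0,\qquad \tilde u_x=\partial_yu\ge-\frac{\epsilon}{x^2+\epsilon^2}. \tag{10}$$
Where the boundary value is zero, this follows from $u,v\ge0$. Where it is positive, (8) is an equality at the point, and $\log|S|$ or $\log|P|$, respectively, has zero normal derivative.

Integrating (10) gives $\tilde u(x)\ge-\pi/2$ for $x>0$. Moreover,
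$$v'(y)=\frac2\pi\int_0^\infty\tilde v_x\,\frac{y}{x^2+y^2}\,dx\ge0. \tag{11}$$
The periodic function $\tilde v_x\ge0$ has mean $2k$, so $v'(1)\le Ck$.

**Step 2: Monotonicity.** We claim that, for $12\epsilon<y\le y'$,
$$u(y)v'(y)\le u(y')v'(y')\exp\Big(2\int_y^{y'}\frac{dt}{t\,u(t)}\Big), \tag{12}$$
$$\big(yu'(y)-\epsilon/y\big)\,v'(y)\le y'u'(y')\,v'(y'). \tag{13}$$

Let $F$ be $UV'$ or $zU'V'$. In both cases $F(iy)=i\phi(y)$ with $\phi$ real, $\operatorname{Re}F$ is odd in $x$, and $F=O(1+|z|)$ on each half-plane $\operatorname{Im}z\ge\delta>0$. Apply the residue theorem to $zF(z)/(z^2+y^2)^2$ on that half-plane, and let $\delta\to0$. The logarithmic singularities are integrable, so
$$y\phi'(y)=\frac2\pi\int_0^\infty\operatorname{Re}F(x)\,\frac{2xy^2}{(x^2+y^2)^2}\,dx. \tag{14}$$

For $F=UV'$, we have $\phi=uv'$. Disjointness of the supports gives $\operatorname{Re}F=\tilde u\tilde v_x\ge-\frac\pi2\tilde v_x$ for $x>0$. Since $2xy\le x^2+y^2$, equations (14) and (11) yield $y\phi'\ge-\frac\pi2v'\ge-2\phi/u$. This integrates to (12).

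For $F=zU'V'$, we have $\phi=yu'v'$. Disjointness gives $\operatorname{Re}F=x\tilde u_x\tilde v_x\ge-\epsilon\tilde v_x/x$ for $x>0$. Integrating the resulting bound on $\phi'$ gives
$$\phi(y')-\phi(y)\ge-\frac{2\epsilon}\pi\int_0^\infty\frac{\tilde v_x}{x^2+y^2}\,dx=-\frac\epsilon y\,v'(y),$$
which is (13).

**Step 3: A uniform bound.** We show that
$$v'(y)\le Ck^2/L\qquad(12\epsilon<y\le1). \tag{15}$$
On $[k^{-3/2},1]$, (9) gives $u\ge L/3$. Apply (12) with $y'=1$. The exponential factor is bounded and $u(1)v'(1)\le Ck^2$, so (15) holds on this interval.

By (9) and the mean value theorem in the variable $\log y$, there is a $y_3\in[k^{-3/2},k^{-1}]$ with $y_3u'(y_3)\le10$.

Now let $12\epsilon<y_1<k^{-3/2}$. Let $y_2$ be the first point of $[y_1,y_3]$ at which $yu'(y)\ge1/2$, or $y_3$ if there is no such point. By (9), $\log(y_2/y_1)\le u(y_2)$. Hence, on $[y_1,y_2]$,
$$u(y)\ge u(y_2)-\tfrac12\log(y_2/y_1)\ge\tfrac12u(y_2).$$
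The integral in (12) over this interval is therefore at most $2$, and $v'(y_1)\le2e^4v'(y_2)$. Either $y_2=y_3$, or (13) gives $(\frac12-\frac1{12})v'(y_2)\le10v'(y_3)$. In both cases $v'(y_1)\le Cv'(y_3)$, which proves (15).

**Step 4: $P$ has few zeros near the origin.** Let $\zeta=a+ib$ run over the zeros of $P$ in the upper half-plane, with multiplicity, and put
$$\nu(y)=\sum_\zeta\frac{y(y+b)}{a^2+(y+b)^2},\qquad w(y)=\mathcal P[\log(\epsilon P)](iy)+2ky.$$
Each summand of $\nu$ is nondecreasing in $y$. On $\mathbb R$, the polynomial $P$ is a constant times $\prod|\sin((x-\bar\zeta)/2)|^2$, where the product runs over one period of zeros. The partial fraction expansion of the cotangent then gives
$$yw'(y)=(2k-\deg P)\,y+2\nu(y)\ge2\nu(y).$$

By (7), $|1/P-q|\le|x|+\epsilon$. Consequently,
$$\log(\epsilon P)=v_0-\log^+|q/\epsilon|+\rho,\qquad|\rho(x)|\le\log(2+|x|/\epsilon).$$
Thus $|\mathcal P\rho(iy)|\le\log(y/\epsilon)+C$ for $y\ge\epsilon$. The function $\mathcal P[\log^+|q/\epsilon|](iy)+2ky$ is nondecreasing, by the argument used for $v$ in Step 1. Together with (15), this gives
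$$2\nu(M\epsilon)\log M\le w(M^2\epsilon)-w(M\epsilon)\le\Big(\frac{Ck^2}{L}+2k\Big)M^2\epsilon+3\log M+C.$$
Since $M^2\epsilon=L/k^2$, we conclude that
$$\nu(M\epsilon)\le C. \tag{16}$$

**Step 5: Approximation requires many zeros.** This step adapts the idea of Newman's lower bound. Let $\mathcal B$ be the Blaschke product with zeros $\zeta$, so that $|\mathcal B(z)|=\prod_\zeta|z-\zeta|/|z-\bar\zeta|$. The functions
$$F_\pm(z)=\big(q(z)-1/P(z)\pm\sin z\big)\,\mathcal B(z)\,e^{2ikz}$$
are bounded and analytic in the upper half-plane. By (7), each has modulus at most $\epsilon$ at one of the real points $x,-x$, and at most $2|x|+\epsilon$ at the other. Hence $\log|F_\pm(it)|\le\frac12\log(\epsilon t)+C$ for $t\ge\epsilon$.

Put $y=M\epsilon$, so that $ky\le1$. Since $|F_+-F_-|(it)=2\sinh t\,|\mathcal B(it)|e^{-2kt}$, we obtain
$$\log\frac1{|\mathcal B(it)|}\ge\tfrac12\log M-C\qquad(y\le t\le2y). \tag{17}$$
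On the other hand, each zero satisfies
$$\frac1y\int_y^{2y}\log\frac{|it-\bar\zeta|}{|it-\zeta|}\,dt\le\frac{Cyb}{a^2+(y+b)^2}. \tag{18}$$
To see this, scale to $y=1$. The integrand equals $\frac12\log(1+4tb/|it-\zeta|^2)$. If $\zeta$ is at distance at least $1/2$ from the segment $[i,2i]$, use $\log(1+x)\le x$. Otherwise, the left side is bounded above and $b/(a^2+(1+b)^2)$ is bounded below.

Summing (18), and using (17) and (16), gives $\frac12\log M\le C\nu(M\epsilon)+C\le C$. This is false when $M$ is a sufficiently large absolute constant. For that $M$, we have $E_k\ge L/(M^2k^2)$ for all large $k$. ∎

## Appendix C. Proof of Theorem 4

**Parts a) and b).** For the upper bounds, apply Jackson's theorem to $2-|x|$ and $1/(2-|x|)$.

For the lower bounds, we use Bernstein's theorem that $|x|$ has uniform distance $\Theta(1/m)$ on $[-1,1]$ from the polynomials of degree $m$. Averaging $\Sigma_R$ over rotations makes it circulant without increasing its error. Letting $p\to\infty$ along a subsequence then gives an even polynomial approximant of $2-|x|$ of degree $2k$. This proves a).

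If $\|J_M^{-1}-\Sigma^*\|\le\epsilon\le1/2$, then $\|J_M-\Sigma^{*-1}\|\le2\epsilon$. Averaging $J_M$ and passing to the limit gives a polynomial $P$ of degree $k$ with $|P(x^2)-1/(2-|x|)|\le2\epsilon$. So $(4-x^2)P(x^2)-2$ is within $8\epsilon$ of $|x|$. This proves b).

**Part c).** Taking $J_M=P(\mathcal L)$ and $\Sigma_R=Q(\mathcal L)$ shows that the error is at most $E_k$.

Conversely, suppose that for every $p$ a pair $(P_p,Q_p)$ has error at most $\epsilon\le1$. On the spectrum of $\mathcal L$, which becomes dense in $[0,1]$, we have $0\le Q_p\le3$ and $P_p\ge1/3$. Along a subsequence, $Q_p\to Q\ge0$, and either $P_p\to P\ge1/3$ or the coefficient norm of $P_p$ tends to infinity.

In the first case $E_k\le\epsilon$. In the second, along a further subsequence, $1/P_p\to0$ locally uniformly outside a finite set. Then $Q$ alone has error at most $\epsilon$, and taking $P$ to be an arbitrarily large constant again gives $E_k\le\epsilon$. Now apply Theorem 3.

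**Part d), upper bound.** We use the standard exponential quadrature for fractional powers (see Bonito & Pasciak, 2015). Put $h=\lfloor k/8\rfloor$, $\tau=h^{-1/2}$, $t_j=e^{j\tau}$ and $c_j=\tau\sqrt{t_j}/\pi$. The Fourier transform of $\frac12\operatorname{sech}(x/2)$ is $\pi\operatorname{sech}(\pi\xi)$. By Poisson summation, uniformly for $0\le\lambda\le1$,
$$\sum_{j\in\mathbb Z}\frac{c_j\lambda}{\lambda+t_j}=\sqrt\lambda\,\big(1+O(e^{-2\pi^2/\tau})\big).$$
The terms with $j\le-h$ contribute $O(e^{-\sqrt h/2})$. Therefore
$$2-\sqrt\lambda=Q_1(\lambda)+\sum_{-h<j\le0}\frac{c_jt_j}{\lambda+t_j}+O(e^{-c\sqrt k}),$$
where
$$Q_1(\lambda)=2-\sum_{-h<j\le0}c_j-\sum_{j>0}\frac{c_j\lambda}{\lambda+t_j}\ \ge\ 2-\frac{4+\tau}\pi>0.4.$$
The function $Q_1$ is analytic and bounded by $C$ on $\{\operatorname{Re}\lambda>-1/2,\ |\lambda|<2\}$. It is thus within $Ce^{-ck}$ on $[0,1]$ of a positive polynomial $Q$ of degree $k$.

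The matrix $\sum_{-h<j\le0}c_jt_j(\mathcal L+t_jI)^{-1}$ is a sum of $h$ Markov models on the cycle. By Theorem 2 a), it is a limit of decompositions of bandwidth $8h\le k$. Adding $Q(\mathcal L)$ to their residuals gives error $O(e^{-c\sqrt k})$ for every $p$.

**Part d), lower bound.** Put $r=2k+1$, $\tau=r^{-1/2}$ and $m_j=\lceil e^{11\sqrt r+j\tau}\rceil$ for $1\le j\le r$. Let $A=\{-m_j\}$ and $B=\{m_j\}$, and let $p$ be large.

Then $(\Sigma_R)_{AB}=0$. In the graph of $J_M$, two arcs of $k$ sites separate $A$ from $B$. By the Markov property, $(J_M^{-1})_{AB}$ has rank at most $2k<r$. The error is therefore at least the smallest singular value of $\Sigma^*_{AB}$.

By (5), this matrix converges as $p\to\infty$ to a symmetric matrix $H$ with
$$8\pi m_im_jH_{ij}=\frac{16m_im_j}{4(m_i+m_j)^2-1}=\operatorname{sech}^2\frac{(i-j)\tau}2+O(e^{-11\sqrt r}).$$
The Fourier transform of $\operatorname{sech}^2(x/2)$ is $4\pi\xi/\sinh(\pi\xi)$, which is positive and decreasing in $|\xi|$. By Poisson summation, the symbol of the Toeplitz matrix on the right is at least
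$$\frac{4\pi^2}{\tau^2\sinh(\pi^2/\tau)}\ge e^{-\pi^2\sqrt r},$$
and so is its smallest eigenvalue. The remainder has norm $O(re^{-11\sqrt r})$, which is negligible because $\pi^2<11$. Since $m_j\le2e^{12\sqrt r}$, we obtain $\lambda_{\min}(H)\ge ce^{-34\sqrt r}$. The error is thus at least $e^{-C\sqrt k}$. ∎

## References

Alt, H.W., Caffarelli, L.A., and Friedman, A. Variational problems with two phases and their free boundaries. *Trans. Amer. Math. Soc.*, 282, 1984.

Anderson, B.D.O. and Deistler, M. Properties of zero-free transfer function matrices. *SICE J. Control, Measurement, and System Integration*, 1, 2008.

Bartholdi, L. Amenability of groups is characterized by Myhill's theorem. With an appendix by D. Kielak. *J. Eur. Math. Soc.*, 21, 2019.

Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 37, 1914.

Bolin, D., Simas, A.B., and Xiong, Z. Covariance-based rational approximations of fractional SPDEs for computationally efficient Bayesian inference. *J. Comput. Graph. Statist.*, 33, 2024.

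Bonito, A. and Pasciak, J.E. Numerical approximation of fractional powers of elliptic operators. *Math. Comp.*, 84, 2015.

Chandrasekaran, V., Parrilo, P.A., and Willsky, A.S. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40, 2012.

Choi, M.J., Chandrasekaran, V., and Willsky, A.S. Gaussian multiresolution models: Exploiting sparse Markov and covariance structure. *IEEE Trans. Signal Processing*, 58, 2010.

Elek, G. The combinatorial cost. *Enseign. Math.*, 53, 2007.

George, A. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10, 1973.

Janzamin, M. and Anandkumar, A. High-dimensional covariance decomposition into sparse Markov and independence domains. arXiv:1206.6382, 2012.

Janzamin, M. and Anandkumar, A. High-dimensional covariance decomposition into sparse Markov and independence models. *J. Mach. Learn. Res.*, 15:1549–1591, 2014.

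Lauritzen, S.L. *Graphical Models*. Clarendon Press, 1996.

Levin, A.L. and Saff, E.B. Degree of approximation of real functions by reciprocals of real and complex polynomials. *SIAM J. Math. Anal.*, 19, 1988.

Lipton, R.J. and Tarjan, R.E. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36, 1979.

Lungu, K.N. Best approximation of the function $|x|$ by rational functions of the form $1/P_n(x)$. *Siberian Math. J.*, 15:810–812, 1974.

Newman, D.J. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

Snelson, E. and Ghahramani, Z. Local and global sparse Gaussian process approximations. In *AISTATS*, 2007.

Sullivant, S., Talaska, K., and Draisma, J. Trek separation for Gaussian graphical models. *Ann. Statist.*, 38, 2010.
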